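# An elementary proof of the Kiefer approximation of the empirical copula process for smooth copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an i.i.d. $d$-variate sample with continuous margins, whose copula $C$ has continuous second derivatives on the closed unit cube. Bouzebda and Zari showed that $n(C_n-C)$, with $C_n$ the empirical copula, stays almost surely within $O(n^{1/2-1/(4d)}(\log n)^{3/2})$ of a single Gaussian process. We give a short proof which uses no strong approximation theorem and no result on empirical processes. The Kiefer process is built from one Brownian motion per dyadic box, and the error is bounded by classical moment inequalities. The proof needs only Lipschitz first derivatives, works on the probability space of the sample, and gives the smaller error $O(n^{1/2-1/(2d)+\varepsilon})$ for every $\varepsilon>0$.

*AMS Subject Classifications:* 60F17; 60F15; 62G30.

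*Keywords:* Empirical copula; Kiefer process; Skorokhod embedding; Haar expansion.

## 1 Notations and Definitions

Let $\mathbf X_i=(X_{1i},\dots,X_{di})$, $i\ge1$, be i.i.d. random vectors on $(\Omega,\mathcal A,\mathbb P)$ with continuous marginal distribution functions $F_1,\dots,F_d$. Put $U_{ji}=F_j(X_{ji})$, and let $\mu$ be the law of $\mathbf U_i=(U_{1i},\dots,U_{di})$. The copula is $C(\mathbf u)=\mu([\mathbf 0,\mathbf u])$. Write $|\mathbf u|=\sum_j|u_j|$. Since $\mu$ has uniform margins,
$$|C(\mathbf u)-C(\mathbf v)|\le\mu\big([\mathbf 0,\mathbf u]\,\triangle\,[\mathbf 0,\mathbf v]\big)\le|\mathbf u-\mathbf v|. \tag{1}$$

Let $\mathbb F_n$ and $\tilde C_n$ be the empirical distribution functions of $\mathbf X_1,\dots,\mathbf X_n$ and of $\mathbf U_1,\dots,\mathbf U_n$. Let $F_{jn}^-$ and $G_{jn}^-$ be their marginal quantile functions, with $F_{jn}^-(0)=-\infty$ and $G_{jn}^-(0)=0$. The empirical copula of Deheuvels (1979) and its process are
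$$C_n(\mathbf u)=\mathbb F_n\big(F_{1n}^-(u_1),\dots,F_{dn}^-(u_d)\big),\qquad \mathbb G_n=\sqrt n\,(C_n-C).$$
We also use the centred counts $S_n=n(\tilde C_n-C)$.

A *Kiefer process* for $C$ is a continuous centred Gaussian process $K$ on $[0,1]^d\times[0,\infty)$ with
$$\mathbb E\,K(\mathbf u,t)K(\mathbf v,t')=(t\wedge t')\{C(\mathbf u\wedge\mathbf v)-C(\mathbf u)C(\mathbf v)\}. \tag{2}$$
Write $\mathbf u^{(j)}=(1,\dots,1,u_j,1,\dots,1)$. When the partial derivatives $\partial_jC$ extend continuously to $[0,1]^d$, set
$$K^*(\mathbf u,t)=K(\mathbf u,t)-\sum_{j=1}^d\partial_jC(\mathbf u)\,K(\mathbf u^{(j)},t). \tag{3}$$
This is again a continuous Gaussian process. We denote by $\|\cdot\|$ the supremum norm on $[0,1]^d$ and by $\|\cdot\|_p$ the norm of $L^p(\mathbb P)$.

Theorem 2.1 of Bouzebda and Zari (2008) states that, if $C$ has continuous second derivatives on $[0,1]^d$, one can construct $K^*$ so that
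$$\|\sqrt n\,\mathbb G_n-K^*(\cdot,n)\|=O\big(n^{1/2-1/(4d)}(\log n)^{3/2}\big)\quad\text{a.s.} \tag{4}$$
For $d=1$ this is trivial, since $K^*=0$ and $|\sqrt n\,\mathbb G_n|\le1$. We assume $d\ge2$ from now on.

The known route to (4) combines two substantial results. The first is the almost sure linearization of $\mathbb G_n$ due to Stute (1984); see Segers (2012, Section 4) for a full proof. It uses the Bahadur–Kiefer theorem, Chung's law of the iterated logarithm and an oscillation inequality for the multivariate empirical process. The second is the approximation of $S_n$ by a Kiefer process due to Csörgő and Horváth (1988). It is obtained by blocking in time from the coupling of Borisov (1982), which rests on Komlós, Major and Tusnády (1975). Dedecker, Merlevède and Rio (2014) later approximated $S_n$ with error $O(n^{1/3}(\log n)^{\lambda(d)})$, in a long paper that also covers dependent data.

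Our aim is to prove (4) without any of these results. We encode the sample by independent sequences of coin tosses, one for each dyadic box, and embed each sequence in its own Brownian motion. Such an embedding serves all sample sizes at once, so no blocking is needed. The resulting exponent has room to spare, so moment bounds suffice.

The ingredients have well-known sources.

- Dyadic splitting goes back to Komlós, Major and Tusnády (1975). Its multivariate and Haar forms are due to Massart (1989), Rio (1994) and Koltchinskii (1994). The count of boxes along a boundary, which leads to the exponent $1/(2d)$ for fixed $n$, comes from that line of work, where binomial quantile couplings are used.
- Embedding by exit times is due to Skorokhod (1965). Kiefer (1972) applied it, with vectors of stopping times, to the univariate empirical distribution function. His method is the closest to ours.
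- The Taylor expansion in Section 5.1 is that of Stute (1984) and of Bouzebda and Zari (2008). Measuring oscillations on the Gaussian side is familiar from the theory of quantile processes (Csörgő and Révész, 1981).

Our contribution is to combine them into a short complete proof. Section 2 states the results, Section 3 gives two consequences, and Section 4 contains some remarks. The main proofs are in Section 5.

## 2 Results

**Theorem 2.1** *Assume that the first partial derivatives of $C$ exist and are Lipschitz on $(0,1)^d$, and extend them to $[0,1]^d$ by continuity. Then there is a Kiefer process $K$ for $C$, defined on $(\Omega,\mathcal A,\mathbb P)$ itself, such that for every $\varepsilon>0$,*
$$\|\sqrt n\,\mathbb G_n-K^*(\cdot,n)\|=O\big(n^{1/2-1/(2d)+\varepsilon}\big)\quad\text{a.s.} \tag{5}$$

Second derivatives that are continuous on $[0,1]^d$ are bounded, so the hypothesis of Bouzebda and Zari implies ours. Taking $\varepsilon=1/(4d)$ gives (4).

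The coupling itself needs no smoothness.

**Proposition 2.2** *For every copula $C$ in dimension $d\ge2$, there is a Kiefer process $K$ for $C$ on $(\Omega,\mathcal A,\mathbb P)$ such that for every $\varepsilon>0$,*
$$\|S_n-K(\cdot,n)\|=O\big(n^{1/2-1/(2d)+\varepsilon}\big)\quad\text{a.s.}$$

## 3 Applications

### 3.1 Kolmogorov–Smirnov and Cramér–von Mises statistics

The law of $Z_n=n^{-1/2}K^*(\cdot,n)$ does not depend on $n$.

**Corollary 3.1** *Under the conditions of Theorem 2.1, for every $\varepsilon>0$, almost surely,*
$$\big|\,\|\mathbb G_n\|-\|Z_n\|\,\big|+\Big|\int_{[0,1]^d}(\mathbb G_n^2-Z_n^2)\,d\mathbf u\Big|=O\big(n^{-1/(2d)+\varepsilon}\big).$$

Indeed, the left side is at most $\|\mathbb G_n-Z_n\|\,(1+\|\mathbb G_n-Z_n\|+2\|Z_n\|)$. By Lemma 5.1 below, $\|Z_n\|=O(n^\varepsilon)$ a.s. for every $\varepsilon>0$, and (5) concludes.

### 3.2 L.I.L. for the empirical copula process

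The next statement appears in the revised version of Bouzebda and Zari (2008), under their smoothness condition.

**Corollary 3.2** *Under the conditions of Theorem 2.1, almost surely,*
$$\limsup_{n\to\infty}\frac{\|\mathbb G_n\|}{(2\log\log n)^{1/2}}=\sup_{\mathbf u\in[0,1]^d}\big(\operatorname{Var}K^*(\mathbf u,1)\big)^{1/2}.$$

For i.i.d. continuous centred Gaussian processes $Y_i$ on $[0,1]^d$, the upper limit of $\|Y_1+\dots+Y_n\|/(2n\log\log n)^{1/2}$ is a.s. $\sup_{\mathbf u}(\operatorname{Var}Y_1(\mathbf u))^{1/2}$ (Kuelbs and LePage, 1973). Apply this to $Y_i=K^*(\cdot,i)-K^*(\cdot,i-1)$ and use (5).

## 4 Concluding remarks

1. The two halves of the proof can be used separately. Section 5.1 shows that any Kiefer coupling with almost sure error $r_n=O(n^{1/2})$ for $S_n$ has error $O(r_n+n^{1/4+\varepsilon})$ for $\sqrt n\,\mathbb G_n$. A reader who grants the theorem of Csörgő and Horváth thus obtains (4) from that section alone, without the theorems of Bahadur–Kiefer, Chung or Stute.

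2. We do not claim that (5) is optimal. For $d=2$ its exponent $1/4+\varepsilon$ is below the exponent $1/3$ of Dedecker, Merlevède and Rio (2014). For $d\ge3$, their coupling combined with the previous remark gives a sharper bound than (5).

## 5 Proofs

Throughout, $p\ge2$ is arbitrary, $\gamma=1/2-1/(2d)$, and $c$ denotes constants depending only on $p$ and $d$. We use four textbook facts; for the last three see Kallenberg (2002) and Revuz and Yor (1999).

**Fact 1** (Rosenthal, 1970). If $Y_1,\dots,Y_n$ are i.i.d. with $\mathbb EY_1^2\le a$ and $\mathbb E|Y_1|^p\le a$, then $\|\sum_i(Y_i-\mathbb EY_i)\|_p\le c\,(1+na)^{1/2}$.

**Fact 2** (Burkholder–Davis–Gundy). A martingale $M$ started at $0$, in discrete time or with continuous paths, satisfies $\|\sup_t|M_t|\,\|_p^2\le c\,\|[M]_\infty\|_{p/2}$. In particular, by Minkowski's inequality, martingale differences $D_k$ satisfy $\|\sum_kD_k\|_p^2\le c\sum_k\|D_k\|_p^2$.

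**Fact 3** (Kolmogorov's criterion). Let $Z$ be a centred Gaussian process on a dense subset of a compact box, with $\mathbb E(Z(x)-Z(y))^2\le L|x-y|$ for some $L$. Its $L^2$-extension to the box has a continuous version. For $0<\theta<1/2$, the $\theta$-Hölder seminorm of this version has finite moments of all orders.

**Fact 4** (exit from an interval). Let $W$ be a standard Brownian motion, $q\in[0,1]$, $\tau_0=0$ and
$$\tau_k=\inf\big\{t\ge\tau_{k-1}:\ W(t)-W(\tau_{k-1})\in\{-q,1-q\}\big\}.$$
The *outcomes* $W(\tau_k)-W(\tau_{k-1})+q$ are i.i.d. Bernoulli$(q)$. The *durations* $\tau_k-\tau_{k-1}$ are i.i.d. with mean $q(1-q)$. Each of their moments is bounded uniformly in $q$, because $\tau_1$ is at most the exit time from $(-1,1)$.

Write $Y_n\prec b_n$ if $Y_n=O(n^\varepsilon b_n)$ a.s. for every $\varepsilon>0$. For families of at most $(n+1)^d$ random variables $Y_{n,i}$,
$$\max_i\|Y_{n,i}\|_p=O(b_n)\ \text{ for every }p\quad\Longrightarrow\quad\max_i|Y_{n,i}|\prec b_n. \tag{6}$$
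Indeed, Markov's inequality gives $\mathbb P(\max_i|Y_{n,i}|>n^\varepsilon b_n)=O(n^{d-\varepsilon p})$, which is summable for large $p$.

**Lemma 5.1** *Let $K$ be a Kiefer process for $C$, and put $\omega_n(\delta)=\sup_{|\mathbf u-\mathbf v|\le\delta}|K(\mathbf u,n)-K(\mathbf v,n)|$. If $a\ge0$ and the possibly random numbers $\delta_n\ge0$ satisfy $\delta_n\prec n^{-a}$, then $\omega_n(\delta_n)\prec n^{(1-a)/2}$. In particular, $\|K(\cdot,n)\|\prec n^{1/2}$.*

*Proof.* Fix $0<\theta<1/2$, and let $H_n$ be the $\theta$-Hölder seminorm of $n^{-1/2}K(\cdot,n)$. Its law does not depend on $n$, and it has all moments by (1), (2) and Fact 3. Hence $H_n\prec1$ by (6), and
$$\omega_n(\delta_n)\le n^{1/2}H_n\delta_n^\theta\prec n^{1/2-a\theta}.$$
Let $\theta\uparrow1/2$. For the last claim, take $\delta_n=d$ and use $K(\mathbf 0,n)=0$. $\square$

### 5.1 Proof of Theorem 2.1

Take $K$ from Proposition 2.2, which is proved below, and put $r_n=\|S_n-K(\cdot,n)\|\prec n^\gamma$. Given $\mathbf u$, let $\mathbf v=(G_{1n}^-(u_1),\dots,G_{dn}^-(u_d))$.

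Almost surely, no coordinate of the $\mathbf U_i$ has ties. Then $X_{ji}\le F_{jn}^-(u_j)$ and $U_{ji}\le v_j$ both say that observation $i$ has rank at most $\lceil nu_j\rceil$ in coordinate $j$. Therefore
$$C_n(\mathbf u)=\tilde C_n(\mathbf v),\qquad\big|n(v_j-u_j)+S_n(\mathbf v^{(j)})\big|=\lceil nu_j\rceil-nu_j\le1. \tag{7}$$
Since $\|S_n\|\le r_n+\|K(\cdot,n)\|\prec n^{1/2}$, it follows that $\delta_n:=\sup_{\mathbf u}|\mathbf v-\mathbf u|\prec n^{-1/2}$.

By (7) and Taylor's formula for a function with Lipschitz gradient, uniformly in $\mathbf u$,
$$\begin{aligned}\sqrt n\,\mathbb G_n(\mathbf u)&=S_n(\mathbf v)+n\{C(\mathbf v)-C(\mathbf u)\}\\&=S_n(\mathbf v)-\sum_{j=1}^d\partial_jC(\mathbf u)\,S_n(\mathbf v^{(j)})+O(1+n\delta_n^2).\end{aligned}$$
Replace $S_n(\mathbf v)$ by $K(\mathbf u,n)$ and each $S_n(\mathbf v^{(j)})$ by $K(\mathbf u^{(j)},n)$. Each replacement costs at most $r_n+\omega_n(\delta_n)$, because $|\partial_jC|\le1$ by (1). By Lemma 5.1,
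$$\|\sqrt n\,\mathbb G_n-K^*(\cdot,n)\|\le(d+1)\{r_n+\omega_n(\delta_n)\}+O(1+n\delta_n^2)\prec n^\gamma+n^{1/4}.$$
As $\gamma\ge1/4$, this is (5). $\square$

### 5.2 Proof of Proposition 2.2

We may assume that $\Omega$ carries countably many independent uniform variables, independent of the sample. Indeed, replacing the sample by $(\mathbf U_{i+1})_{i\ge1}$ changes $S_n$ by at most $1$, and the binary digits of $U_{11}$ then supply these variables.

**Step 1: one Brownian motion per box.** Start from $(0,1]^d$, the box of depth $0$. Cut each box $A$ of depth $\ell$ into two equal half-open boxes $A_0,A_1$ of depth $\ell+1$, by halving coordinate $1+(\ell\bmod d)$. Discard the $\mu$-null boxes, and put $q_A=\mu(A_1\mid A)$. Almost surely, every remaining box receives infinitely many sample points. Let $\xi^A_k\in\{0,1\}$ record which half of $A$ contains the $k$-th of them.

*The sequences $\xi^A$ are independent, and $\xi^A$ is i.i.d. Bernoulli$(q_A)$.* To see this, suppose that the subsample falling in $A$ is i.i.d. with law $\mu(\cdot\mid A)$, as it is at depth $0$. Then $\xi^A$ is i.i.d. Bernoulli$(q_A)$. Given $\xi^A$, the points of this subsample are independent, with laws $\mu(\cdot\mid A_{\xi^A_k})$. So the subsamples in the remaining halves are i.i.d. with their conditional laws, and are independent of each other and of $\xi^A$. By induction on $\ell$, the sequences $\xi^A$ of depth less than $\ell$ and the subsamples of depth $\ell$ are all independent. This proves the claim.

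Using a separate uniform variable for each $A$, draw $W_A$ from the conditional law of a Brownian motion given that its outcomes in Fact 4, with $q=q_A$, are $\xi^A$. The $W_A$ are independent standard Brownian motions, and $\xi^A$ is a function of $W_A$. Denote the exit times of $W_A$ by $\tau^A_k$.

Let $N_A$ be the number of $i\le n$ with $\mathbf U_i\in A$. Put $T_A=\tau^A_{N_A}$ and $h_A=\mathbf 1_{A_1}-q_A\mathbf 1_A$. For every $n$,
$$\sum_{i=1}^nh_A(\mathbf U_i)=\sum_{k=1}^{N_A}(\xi^A_k-q_A)=W_A(T_A). \tag{8}$$

**Step 2: the Kiefer process.** Each $h_A$ vanishes outside $A$, is constant on its halves, and has $\mu$-mean zero. Hence the $h_A$ are orthogonal in $L^2(\mu)$, with squared norms $s_A=\mu(A)q_A(1-q_A)$. Set
$$a_A(\mathbf u)=\mu([\mathbf 0,\mathbf u]\mid A_1)-\mu([\mathbf 0,\mathbf u]\mid A_0)\in[-1,1],$$
with $a_A=0$ if one half is null. Note that $a_A(\mathbf u)=0$ whenever $\mathbf 1_{[\mathbf 0,\mathbf u]}$ is constant on $A$.

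Let $\Gamma_k=\{0,1/k,\dots,1\}^d$ and $\mathbf u\in\Gamma_{2^m}$. Cutting $A$ in two adds $a_A(\mathbf u)h_A$ to the conditional expectation of $\mathbf 1_{[\mathbf 0,\mathbf u]}$ given the current partition. This indicator is constant on the boxes of depth $dm$, so
$$\mathbf 1_{[\mathbf 0,\mathbf u]}-C(\mathbf u)=\sum_Aa_A(\mathbf u)h_A\quad\mu\text{-a.e.}, \tag{9}$$
where only depths $\ell<dm$ contribute. For all such dyadic $\mathbf u$, define
$$K(\mathbf u,t)=\sum_Aa_A(\mathbf u)\,W_A(ts_A).$$
This centred Gaussian process has covariance $(t\wedge t')\sum_Aa_A(\mathbf u)a_A(\mathbf v)s_A$, which equals (2) by (9) and orthogonality. By (1) and Fact 3, applied on bounded time intervals, it extends to a Kiefer process. From (8) and (9), for dyadic $\mathbf u$,
$$S_n(\mathbf u)-K(\mathbf u,n)=\sum_Aa_A(\mathbf u)D_A,\qquad D_A:=W_A(T_A)-W_A(ns_A). \tag{10}$$

**Step 3: the error in one box.** Fix $n\ge2$. List the boxes in order of nondecreasing depth, and let $\mathcal F_A$ be generated by the $W_B$ with $B$ listed before $A$. The count $N_A$ is binomial $(n,\mu(A))$. It is determined by the sequences $\xi^B$ with $B\supsetneq A$, so it is $\mathcal F_A$-measurable and independent of $W_A$.

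Consequently $T_A$ has the law of $\sum_{i\le n}b_i\eta_i$, where the $b_i$ are Bernoulli$(\mu(A))$, the $\eta_i$ are copies of $\tau^A_1$, and all are independent. Facts 4 and 1 give
$$\mathbb ET_A=ns_A,\qquad\|T_A-ns_A\|_p\le c\,(1+n\mu(A))^{1/2}.$$

Enlarge the filtration of $W_A$ by $\mathcal F_A$ at time $0$. Then $W_A$ is still a Brownian motion, $T_A$ is an integrable stopping time, and
$$D_A=\int_0^\infty\big(\mathbf 1\{t\le T_A\}-\mathbf 1\{t\le ns_A\}\big)\,dW_A(t).$$
This integral has total quadratic variation $|T_A-ns_A|$. By Fact 2,
$$\mathbb E(D_A\mid\mathcal F_A)=0,\qquad\|D_A\|_p^2\le c\,(1+n\mu(A))^{1/2}. \tag{11}$$
Since $D_A$ is determined by $\mathcal F_A$ and $W_A$, the $D_A$ are martingale differences.

**Step 4: the error at one point.** Choose $m$ with $2^{dm}\le n<2^{d(m+1)}$, and let $\mathbf u\in\Gamma_{2^m}$. A box contributes to (10) only if its depth $\ell$ is less than $dm$ and it meets one of the hyperplanes $\{x_j=u_j\}$.

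For given $\ell$ and $j$, these boxes lie in one slab of width $w\le2^{1-\ell/d}$. There are at most $w2^\ell$ of them, since each has volume $2^{-\ell}$. Their total $\mu$-mass is at most $w$, since the margins are uniform. By the Cauchy–Schwarz inequality, $2^\ell\le n$ and $d\ge2$, the sum over these boxes satisfies
$$\sum(1+n\mu(A))^{1/2}\le\big\{w2^\ell\,(w2^\ell+nw)\big\}^{1/2}\le c\,n^{1/2}\,2^{\ell(1/2-1/d)}\le c\,n^{2\gamma}.$$
There are at most $d\log_2n$ pairs $(\ell,j)$. So (10), (11) and Fact 2 yield
$$\|S_n(\mathbf u)-K(\mathbf u,n)\|_p\le c\,n^\gamma(\log n)^{1/2}. \tag{12}$$

Now let $\mathbf u\in[0,1]^d$ be arbitrary, and round it down to $\mathbf u'\in\Gamma_{2^m}$, so that $n|\mathbf u-\mathbf u'|\le2d\,n^{2\gamma}$. By (1) and Fact 1, $\|S_n(\mathbf u)-S_n(\mathbf u')\|_p\le c\,n^\gamma$. The same bound holds for $K(\mathbf u,n)-K(\mathbf u',n)$, a centred Gaussian variable with variance at most $n|\mathbf u-\mathbf u'|$. Hence (12) holds for every $\mathbf u\in[0,1]^d$.

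**Step 5: the supremum.** Round $\mathbf u$ down and up to points $\mathbf u^-,\mathbf u^+\in\Gamma_n$. By the monotonicity of $\tilde C_n$ and (1),
$$S_n(\mathbf u^-)-d\le S_n(\mathbf u)\le S_n(\mathbf u^+)+d.$$
Therefore
$$\|S_n-K(\cdot,n)\|\le\max_{\mathbf u\in\Gamma_n}|S_n(\mathbf u)-K(\mathbf u,n)|+d+\omega_n(d/n).$$
The maximum is $\prec n^\gamma$ by (12) and (6), and $\omega_n(d/n)\prec1$ by Lemma 5.1. This proves Proposition 2.2. $\square$
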